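\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\col}{\operatorname{col}}
\newtheorem{theorem}{Theorem}

\title{\textbf{Count Regression under $m$ Unobserved Selection Equations: Generic Identification from $m+1$ Moments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A count is often recorded only for units that have passed several selection stages, while neither the stages nor the rejected units appear in the data. This paper studies such samples when the number $m$ of selection equations, their index functions and the joint law of the errors are all unknown. The errors are independent of the covariates, and heterogeneity enters the factorial moments multiplicatively, as in Poisson and negative binomial regression.

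Suppose that continuous excluded instruments move all $m$ indices and that the ranges of the indices overlap across regressor values. We prove that, for a generic error law, the first $m+1$ factorial moments of the selected count identify the log regression function up to a constant. With continuous regressors, the same holds for every nonsingular normal law in which each selection error is correlated with the outcome error. The number $m+1$ is sharp. In a Poisson model with such errors, atomless heterogeneity, bounded indices and bounded continuous regressors, the first $m$ moments are compatible with every slope vector.

With continuous regressors the slopes have an explicit formula. Under smoothness and moment conditions, its sample version is $\sqrt n$-consistent and asymptotically normal, with $m$ estimated from the data. Finally, for Poisson counts and generic errors, the normalized factorial moments up to order $2m+2$ carry exactly the same information as the unobserved indices, with or without instruments.
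\end{abstract}

\section{Introduction}

Many counts used in economics come from registers of patents, hospital visits or insurance claims. A unit enters such a register after a series of decisions, and these decisions may depend on the same unobserved factors as the count. A regression on the register then mixes the effect of a regressor on the count with its effect on who is recorded.

\citet{heckman} and, for counts, \citet{terza} correct for one selection equation. \citet{morozov} extends the Poisson model to any number of equations. His motivating example is a firm that must invest in research, invent, apply and obtain approval before its patents are counted. His estimator starts from a multivariate probit for these stages, with normal errors, linear indices and a known number of equations. \citet{dolgikh} give identification conditions for that first step when the stages are observed sequentially. In the motivating example, however, the stages are latent. A patent register does not say where the absent firms dropped out, or how many stages there were.

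Distribution-free corrections also rely on data about selection. \citet{dnv} allow several selection equations with unknown indices and an unknown error law, and use one propensity score per equation as a control. \citet{kim} uses choice probabilities in the same role and replaces exclusion restrictions by nonlinearity. When the individual decisions are hidden, these controls cannot be computed.

Existing work on hidden selection restricts the model in other ways. \citet{poirier} and \citet{bloom} assume normal errors and linear indices. \citet{ichimura} leave the error law free but specify a known number of parametric indices. \citet{leesalanie} take the thresholds as known in their general theorem and recover them from treatment probabilities in particular two-threshold models. They mention, without pursuing it, that outcome data could help. \citet{lewbel} use two conditional moments to identify a nonparametric truncated regression, in which the only selection rule is that the outcome itself exceeds a fixed point. To our knowledge, no earlier result covers several unobserved equations with unknown index functions and an unknown error law.

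This paper solves that case for generic error laws and determines how many moments it takes. As the instruments vary, the logarithms of the first $m+1$ factorial moments trace an $m$-dimensional surface in $\R^{m+1}$. A change in selection moves a point along the surface. A change in the outcome equation translates the whole surface. If the surface is curved, the two can be told apart. With only $m$ moments the surface fills an open set, and the distinction disappears. We prove that the required curvature holds for generic error laws, and for all nonsingular normal laws in which every selection error is correlated with the outcome error. A larger finite number of moments covers the remaining nonsingular normal laws.

Our main identification theorem needs $m$ continuous instruments, as does the method of \citet{dnv} when every stage is observed. In exchange for dispensing with all data on selection, we assume that heterogeneity is multiplicative in $m+1$ moments rather than in the mean alone. Unlike the normal model, ours does not identify the intercept. The use of factorial moments comes from \citet{morozov}, who employs them to recover the variance of the outcome error. Section~2 gives the model and the identification results, Section~3 the estimator, and Section~4 an example. Proofs are in the appendices.

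\section{Count data model with unobserved multivariate sample selection}

\subsection{Model}

Let $x\in\X$ be the regressors of the outcome equation and $w\in\W$ the instruments, where $\W\subset\R^q$ is open. Write $\xi=(x,w)$. There are $m\ge1$ selection equations
\[
z_j=\mathbb{I}\{u_j\le\eta_j(x,w)\},\qquad j=1,\ldots,m .
\]
Let $Z=z_1\cdots z_m$, $u=(u_1,\ldots,u_m)'$ and $\eta=(\eta_1,\ldots,\eta_m)'$. Inequalities between vectors are componentwise. When $Z=1$ we observe $\xi$ and the count $y=y^*$. When $Z=0$ we observe nothing.

Fix a number $K$ of moments and put $(y)_r=y(y-1)\cdots(y-r+1)$. We use the following conditions.

\begin{itemize}
\item[\textbf{A1.}] The errors $(\varepsilon,u)$ are independent of $\xi$, and
\[
\E[(y^*)_r\mid \xi,\varepsilon,u]=\exp\{g_r(x)+r\varepsilon\},\qquad r=1,\ldots,K .
\]
\item[\textbf{A2.}] The functions $H_r(t)=\E[e^{r\varepsilon}\,\mathbb{I}\{u\le t\}]$, $r=0,\ldots,K$, are finite, positive and $C^1$ on $\R^m$.
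\item[\textbf{A3.}] For each $x$, the map $\eta(x,\cdot)$ is $C^1$, and its Jacobian $D_w\eta$ has rank $m$ on a dense subset of $\W$.
\end{itemize}
Points at which this rank is $m$ are called regular. Their image under $\eta(x,\cdot)$ is an open set $\mathcal E_x\subset\R^m$.
\begin{itemize}
\item[\textbf{A4.}] Any two points of $\X$ are joined by a finite chain in which consecutive points $x,x'$ satisfy $\mathcal E_x\cap\mathcal E_{x'}\ne\emptyset$.
\end{itemize}

The object of interest is $g_1$, usually specified as $\beta_0+x\beta$. A Poisson count with mean $\exp\{g_1(x)+\varepsilon\}$ satisfies A1 with $g_r=rg_1$. We leave $g=(g_1,\ldots,g_K)'$ unrestricted. This also covers negative binomial and zero-inflated counts whose dispersion and inflation probability are unknown functions of $x$. The set $\W$ may be bounded, and selection probabilities need not approach one.

The set $\X$ may be discrete. We say that the design is \emph{continuous} if $\X\subset\R^k$ is open and connected and $g$ and $\eta$ are $C^1$. In that case A3 implies A4, since the implicit function theorem gives $\mathcal E_x\cap\mathcal E_{x'}\neq\emptyset$ for all $x'$ near $x$.

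Let $\mu_r(\xi)=\E[(y)_r\mid\xi,Z=1]$. Iterated expectations give
\[
\mu_r(\xi)=e^{g_r(x)}\lambda_r(\eta(\xi)),\qquad
\lambda_r(t)=\frac{H_r(t)}{H_0(t)}=\E[e^{r\varepsilon}\mid u\le t].
\]
With $L=(\ln\mu_1,\ldots,\ln\mu_K)'$ and $\Psi=(\ln\lambda_1,\ldots,\ln\lambda_K)'$, this reads
\begin{equation}\label{eq:main}
L(x,w)=g(x)+\Psi(\eta(x,w)).
\end{equation}
For identification we treat $L$ as known on $\X\times\W$. Everything on the right is unknown. A \emph{structure} consists of $m$, $g$, $\eta$ and the error law.

\subsection{Identification of the outcome equation}

Two properties of the error law describe the surface $\Psi(\R^m)$.
\begin{itemize}
\item The law is \emph{rigid} if there is no nonempty open $U\subset\R^m$ and no $v\ne0$ such that $\Psi(U)+v\subset\Psi(\R^m)$.
\item The law is \emph{curved of rank $m_*$} if $\rank D\Psi\le m_*$ everywhere and, for each $v\in\R^K\setminus\{0\}$, the matrix $[D\Psi(t),v]$ has rank $m_*+1$ on a dense set of $t$.
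\end{itemize}
The first says that no piece of the surface is a translate of another. The second says that no piece is a cylinder. The rank $m_*$ is the effective number of selection equations, and $m_*=0$ means that there is no selection bias.

For a $K\times q$ matrix $J$, let $\pi_j(JJ')$ be the $j$th elementary symmetric polynomial of the eigenvalues of $JJ'$, with $\pi_0=1$. Define the matrix polynomial
\[
Q_j(J)=\sum_{i=0}^{j}(-1)^i\,\pi_{j-i}(JJ')\,(JJ')^i .
\]
When $J$ has rank $j$, this is a positive multiple of the projection onto the orthogonal complement of its column space $\col J$. Choose a smooth probability density $\omega_2$ with compact support in $\W$, and set
\begin{equation}\label{eq:MB}
M(x)=\int Q_{m_*}(D_wL)\,\omega_2\,dw,\qquad
B(x)=\int Q_{m_*}(D_wL)\,D_xL\;\omega_2\,dw .
\end{equation}

\begin{theorem}\label{th:id}
Let the true structure satisfy A1--A4.
\begin{itemize}
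\item[(a)] If its error law is rigid, then every structure that satisfies A1--A4 and generates the same $L$ has the same $g$ up to an additive constant.
\item[(b)] If the design is continuous and the error law is curved of rank $m_*$, then $m_*=\max_\xi\rank D_wL(\xi)$, the matrix $M(x)$ is positive definite for every $x$, and
\begin{equation}\label{eq:formula}
Dg(x)=M(x)^{-1}B(x).
\end{equation}
Every structure with a continuous design that satisfies A1--A3 and generates the same $L$ obeys \eqref{eq:formula} and has at least $m_*$ selection equations.
\end{itemize}
\end{theorem}

The competing structures may have a different number of equations, and their error laws need not be rigid or curved. The matrix $M(x)$ is computed from observables, so its nonsingularity can be examined in the data. The proof is in Appendix~\ref{app:id}.

The main question is which laws have these properties, and for which $K$. To define genericity we use a fixed finite family of perturbations. For $a\in\{1,\ldots,2m+4\}^m$ and $b\in\{0,\ldots,K\}$, let $P_{a,b}$ be the law under which $\varepsilon\sim\mathcal N(b,1)$ is independent of $u$, and $u$ has distribution function $\prod_j\Phi(t_j)^{a_j}$. For an error law $P$ and positive weights $\theta=(\theta_{a,b})$, put
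\[
P_\theta=\frac{P+\sum\theta_{a,b}P_{a,b}}{1+\sum\theta_{a,b}} .
\]
A property holds for \emph{generic} laws if, for \emph{every} $P$ satisfying A2, it holds for $P_\theta$ at Lebesgue-almost every $\theta$. This is a form of prevalence \citep{hunt}. In particular, laws with the property are dense in total variation.

\begin{theorem}\label{th:laws}
Let $m\ge1$.
\begin{itemize}
\item[(a)] For $K=m+1$, generic laws are rigid and curved of rank $m$.
\item[(b)] For $K=m+1$, every nonsingular normal law with $\operatorname{Cov}(\varepsilon,u_j)\ne0$ for all $j$ is curved of rank $m$.
\item[(c)] There is a finite $K_m$, depending only on $m$, such that for $K\ge K_m$ every nonsingular normal law is rigid and is curved of some rank $m_*\le m$.
\end{itemize}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:generic}, and parts (b) and (c) in Appendix~\ref{app:normal}. In (b) and (c), normality describes the true law only. The researcher does not impose it.

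Curvature of rank $m$ at $K=m+1$ persists for any larger $K$ at which A2 holds. Indeed, if the first $m+1$ entries of $v$ are not all zero, the first $m+1$ rows of $[D\Psi,v]$ already have rank $m+1$ on a dense set. If they are all zero, then $v\notin\col D\Psi$ wherever the first $m+1$ rows of $D\Psi$ have rank $m$. Since A3 forces $m\le q$, one can therefore take $K=q+1$ without knowing $m$.

The next result shows that dropping a single moment destroys all information about the slopes, even when the count is known to be Poisson.

\begin{theorem}\label{th:sharp}
Consider a Poisson structure with a continuous design that satisfies A1--A3 and whose error law is curved of rank $m$ for $K=m+1$. Suppose that $\eta$ is bounded and $\varepsilon$ has no atoms. Then for every bounded $C^1$ function $b$ on $\X$ there is a Poisson structure with $m$ selection equations and a continuous design that satisfies A1--A4, has outcome function $g_1+b$, and generates the same $\mu_1,\ldots,\mu_m$.

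In particular, if $\X$ is bounded and $g_1(x)=\beta_0+x\beta$, the identified set for $\beta$ is $\R^k$ when the first $m$ moments are used, and a single point when the first $m+1$ are used.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. That appendix also gives an error law under which the entire distribution of the selected count fails to identify $g_1$. Some exceptional laws in Theorem~\ref{th:laws}(a) are therefore unavoidable.

\subsection{Recovery of the selection indices}

Once $g$ is known, the data also describe the hidden stages. Suppose that $q=m$ and each stage has its own instrument, so that $\eta_j=\eta_j(x,w_j)$. Wherever $D_wL$ has rank $m$, differentiating \eqref{eq:main} gives
\[
(D_wL'D_wL)^{-1}D_wL'\,(D_xL-Dg)=(D_w\eta)^{-1}D_x\eta .
\]
Row $j$ of this matrix is the effect of $x$ on stage $j$, in units of $w_j$.

With more moments, the indices can be recovered up to a one-to-one transformation without any instruments. Define the normalized factorial moments
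\[
A(\xi)=\left(\frac{\mu_r(\xi)}{\mu_1(\xi)^r}\right)_{r=2,\ldots,2m+2}.
\]

\begin{theorem}\label{th:control}
Let the count be Poisson and let A1--A2 hold with $K=2m+2$. Allow $g_1$ and $\eta$ to be arbitrary measurable functions of all of $\xi$. For generic laws,
\[
A(\xi)=A(\xi')\quad\Longleftrightarrow\quad\eta(\xi)=\eta(\xi').
\]
Suppose further that $g_1(\xi)=\beta_0+\xi\beta$ and that, in the selected population, $\xi$ has finite variance and $\E[\Var(\xi\mid\eta(\xi))]$ is nonsingular. Then $\mu_1,\ldots,\mu_{2m+2}$ identify $\beta$ among all Poisson structures with a linear outcome function that satisfy A1--A2 and this rank condition.
\end{theorem}

Conditioning on $A$ is thus the same as conditioning on the $m$ indices. The rank condition is that of \citet{robinson}, which one would use if the indices were known. Without an exclusion restriction it requires nonlinear indices. \citet[Proposition~1]{kim} gives primitive conditions for it. Theorem~\ref{th:control} is proved in Appendix~\ref{app:generic}.

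\section{Estimation}

\subsection{A closed-form estimator}

Consider a continuous design and a random sample $(y_i,\xi_i)$, $i=1,\ldots,n$, from the selected population. Let $\omega_1$ be a smooth probability density with compact support in $\X$. The target is
\[
\beta=\int Dg_1(x)'\,\omega_1(x)\,dx ,
\]
which is the slope vector when $g_1(x)=\beta_0+x\beta$. Put $d=k+q$ and $\mathcal S=\operatorname{supp}\omega_1\times\operatorname{supp}\omega_2$.

Let $f$ be the density of $\xi$ in the selected population, and let $N_r=f\mu_r$ for $r=0,\ldots,K$, with $\mu_0=1$. The first step estimates these functions with a kernel $\mathcal K$ and bandwidth $h$:
\[
\widehat N_r=\frac1n\sum_{i=1}^nN^{(i)}_r,\qquad
N_r^{(i)}(\xi)=\frac{(y_i)_r}{h^d}\,\mathcal K\!\left(\frac{\xi-\xi_i}{h}\right),\qquad
\widehat L_r=\ln\frac{\widehat N_r}{\widehat N_0}.
\]
Let $\widehat m$ be the number of $j$ for which the $j$th singular value of $D_w\widehat L$ exceeds $n^{-1/4}$ somewhere on $\mathcal S$.

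The second step inserts $\widehat L$ and $\widehat m$ into \eqref{eq:MB} and sets
\[
\widehat\beta=\mathcal T_{\widehat m}(\widehat N)
:=\int\widehat B(x)'\,\widehat M(x)^{-1}e_1\,\omega_1(x)\,dx ,
\]
where $e_1$ is the first unit vector. The estimators are defined arbitrarily if a logarithm or an inverse does not exist. No selection model is fitted and no criterion is optimized.

\begin{itemize}
\item[\textbf{A5.}] For some integer $s>d+2$, the functions $N_0,\ldots,N_K$ are positive and $C^{s+1}$ near $\mathcal S$, and $\E[y^{4K}\mid\xi,Z=1]$ is bounded there. The kernel is smooth, compactly supported and of order $s$. The bandwidth is $h=n^{-\gamma}$ with $1/(2s)<\gamma<1/(2d+4)$.
\end{itemize}

\subsection{Estimator of the asymptotic covariance matrix}

All sampling error comes from the first step. Following the delta method of \citet{newey}, define
\[
\widehat\psi_i=\frac{d}{d\tau}\,\mathcal T_{\widehat m}\big(\widehat N+\tau N^{(i)}\big)\Big|_{\tau=0},
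\]
and let $\widehat\Omega$ be the sample covariance matrix of $\widehat\psi_1,\ldots,\widehat\psi_n$.

\begin{theorem}\label{th:est}
Let the design be continuous, let A1--A3 and A5 hold, and let the error law be curved of rank $m_*$. Then $\P\{\widehat m=m_*\}\to1$, and there is a finite matrix $\Omega$ such that
\[
\sqrt n\,(\widehat\beta-\beta)\overset{d}{\longrightarrow}\mathcal N(0,\Omega),
\qquad \widehat\Omega\overset{p}{\longrightarrow}\Omega .
\]
\end{theorem}

In cases (a) and (b) of Theorem~\ref{th:laws}, $\widehat m$ is consistent for $m$ itself. The limits hold for each fixed structure. We make no claim of uniformity near laws that are not curved. The proof is in Appendix~\ref{app:est}.

\section{Analytic example}

Let productivity $V=e^\varepsilon$ be uniform on $(0,1)$, and let the count be Poisson with mean $e^{g_1}V$. Given $V$, two selection errors are independent, with
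\[
\P\{u_1\le t_1\mid V\}=V^{\exp(-t_1)},\qquad
\P\{u_2\le t_2\mid V\}=(1-V)^{\exp(-t_2)} .
\]
The first stage screens out weak firms. The second loses strong ones, for instance because they prefer secrecy to patents. Among selected firms, $V$ has the beta law with parameters $a$ and $c-a$, where $a=1+e^{-\eta_1}$ and $c=a+1+e^{-\eta_2}$. Hence
\[
\kappa_i:=\frac{\mu_{i+1}}{\mu_i}=e^{g_1}\,\frac{a+i}{c+i},\qquad i=0,1,2 .
\]

Two moments cannot separate the outcome equation from selection. The triples $(e^{g_1},a,c)=(1,2,4)$ and $(2,\tfrac72,14)$ both give $\mu_1=\tfrac12$ and $\mu_2=\tfrac3{10}$. Their third moments differ, being $\tfrac15$ and $\tfrac{33}{160}$. When the beta form is known, three moments determine the triple \citep{peccoud}.

Our method does not use that form. The derivatives of $\ln\kappa=(\ln\kappa_0,\ln\kappa_1,\ln\kappa_2)'$ with respect to $a$ and $c$ are linearly independent and orthogonal to
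\[
\nu=\big(ac,\;-2(a+1)(c+1),\;(a+2)(c+2)\big)'.
\]
On every open set of $(a,c)$ these vectors span $\R^3$, so the law is curved of rank two. At a regular point, the direction of $\nu$ is observable as the direction orthogonal to the columns of $D_w\ln\kappa$. The entries of $\nu$ sum to $2$, and so
\[
Dg_1(x)=\frac{\nu'D_x\ln\kappa}{\nu'\mathbf 1}.
\]

The example also shows a practical limit. Doubling the outcome mean changed the third moment by about three percent, so large samples may be needed when curvature is slight.

\section{Conclusion}

Multivariate sample selection can be corrected without data on selection. With multiplicative heterogeneity, enough instruments and a generic error law, each hidden equation costs one additional factorial moment, and this price cannot be reduced. For continuous regressors and smooth moment functions, the slopes remain estimable at the parametric rate when the number of equations is unknown.

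Several questions are left open. We have not derived the efficiency bound, studied finite-sample behaviour or constructed an estimator for discrete regressors. We also do not know whether $K_m=m+1$ suffices in Theorem~\ref{th:laws}(c).

\appendix

\section{Identification from rigidity and curvature}\label{app:id}

This appendix proves Theorem~\ref{th:id}. Tildes denote a competing structure with the same $L$.

\paragraph{Part (a).}
Put $\Delta=g-\widetilde g$, and take $x,x'$ with $\widetilde{\mathcal E}_x\cap\widetilde{\mathcal E}_{x'}\ne\emptyset$. The set $W_0=\{w:\widetilde\eta(x,w)\in\widetilde{\mathcal E}_{x'}\}$ is open and nonempty. For $w\in W_0$, choose $w'$ with $\widetilde\eta(x',w')=\widetilde\eta(x,w)$. The competing structure gives $L(x',w')-L(x,w)=\widetilde g(x')-\widetilde g(x)$. Applying \eqref{eq:main} to the true structure, we get
\[
\Psi(\eta(x',w'))=\Psi(\eta(x,w))+\Delta(x)-\Delta(x').
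\]
By A3, $\eta(x,W_0)$ contains a nonempty open set. Rigidity gives $\Delta(x)=\Delta(x')$. By A4 for the competing structure, $\Delta$ is constant.

\paragraph{Part (b).}
On an eigenvector of $JJ'$, the matrix $Q_j(J)$ acts as the $j$th elementary symmetric polynomial of the remaining eigenvalues. Hence, if $\rank J\le j$, it equals $\pi_j(JJ')$ times the projection onto $(\col J)^\perp$. The factor is positive if $\rank J=j$ and zero otherwise. Differentiating \eqref{eq:main} gives
\begin{equation}\label{eq:diff}
D_wL=D\Psi\,D_w\eta,\qquad D_xL-Dg=D\Psi\,D_x\eta .
\end{equation}
Thus $\rank D_wL\le m_*$. The matrix $Q=Q_{m_*}(D_wL)$ is continuous and positive semidefinite, and $Q\,D_wL=0$.

Fix $x$ and $v\ne0$. The regular points in $\{\omega_2>0\}$ have a nonempty open image under $\eta(x,\cdot)$. At one of them, therefore, $\rank[D\Psi,v]=m_*+1$. At that point $\col D_wL=\col D\Psi$ has dimension $m_*$ and does not contain $v$, so $v'Qv>0$. This shows that the rank $m_*$ is attained and that $M(x)$ is positive definite.

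Now take any structure in the stated class, including the true one. It also satisfies \eqref{eq:diff}, so $\widetilde m\ge m_*$. At its regular points, the columns of $D_xL-D\widetilde g$ lie in $\col D\widetilde\Psi=\col D_wL$. Hence $Q\,(D_xL-D\widetilde g)=0$ at these points, and everywhere by density and continuity. Integration against $\omega_2$ gives $B(x)=M(x)D\widetilde g(x)$. \qed

\section{Generic error laws}\label{app:generic}

We use polynomial interpolation and a dimension count, in the manner of \citet{sauer}. Let $D$ be the dimension of $\theta$. Up to a factor that cancels in $\Psi$, the law $P_\theta$ has
\[
H_r^\theta(t)=H_r(t)+\sum_{a,b}\theta_{a,b}\,e^{rb+r^2/2}\prod_j\Phi(t_j)^{a_j}.
\]
The Vandermonde matrix $(e^{rb})_{r,b=0}^K$ is invertible. As $\theta$ ranges over $\R^D$, we therefore have
\[
H_r^\theta(t)-H_r(t)=p_r\big(\Phi(t_1),\ldots,\Phi(t_m)\big)\prod_j\Phi(t_j),
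\]
where $p_0,\ldots,p_K$ range freely over the polynomials of degree at most $2m+3$ in each variable. Polynomials of total degree $l-1$ interpolate values at $l$ distinct points, and those of total degree $2l-1$ interpolate values and gradients. Two facts follow.
\begin{itemize}
\item[(I)] The affine map from $\theta$ to the values of $H_0^\theta,\ldots,H_K^\theta$ at up to $2m+4$ distinct points is onto. Hence, on positive $\theta$, the map to the values of $\Psi_\theta$ at these points is a submersion.
\item[(II)] The affine map from $\theta$ to the values and gradients of $H_0^\theta,\ldots,H_K^\theta$ at $m+1$ distinct points is onto.
\end{itemize}

\paragraph{Proof of Theorem~\ref{th:laws}(a).}
Let $K=m+1$, and define $\nu_\theta(t)\in\R^{m+1}$ by $\nu_\theta(t)'v=\det[D\Psi_\theta(t),v]$. For distinct $t^1,\ldots,t^{m+1}\in\mathbb Q^m$, the determinant
\[
\det[\nu_\theta(t^1),\ldots,\nu_\theta(t^{m+1})]
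\]
is a rational function of $\theta$. By (II), some $\theta\in\R^D$ makes all $H_r^\theta(t^i)$ equal to one and makes $D\Psi_\theta(t^i)$ the identity matrix with column $i$ deleted. The determinant is then $\pm1$. So for almost every $\theta$ it is nonzero for all rational tuples at once. Every nonempty open set contains such a tuple, and no $v\ne0$ is orthogonal to all of its vectors $\nu_\theta(t^i)$. Thus $P_\theta$ is curved of rank $m$.

For rigidity, fix distinct $t^1,\ldots,t^{m+2}\in\mathbb Q^m$. Consider the equations
\begin{equation}\label{eq:match}
\Psi_\theta(s^i)-\Psi_\theta(t^i)=v,\qquad i=1,\ldots,m+2,
\end{equation}
in the unknowns $(\theta,s^1,\ldots,s^{m+2},v)$, with all $2m+4$ points distinct. By (I), the solutions form a $C^1$ manifold, possibly empty, of dimension
\[
D+(m+2)m+(m+1)-(m+2)(m+1)=D-1 .
\]
Its projection to the $\theta$-space is null. Discard these null sets for all rational tuples, together with the $\theta$ for which curvature fails.

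Suppose that a remaining $\theta$ has $\Psi_\theta(U)+v\subset\Psi_\theta(\R^m)$ with $v\ne0$. By curvature we can shrink $U$ so that $\Psi_\theta$ is injective on $U$ and $\Psi_\theta(U)$ has diameter less than $|v|$. Pick $m+2$ distinct rational points $t^i\in U$ and corresponding solutions $s^i$ of \eqref{eq:match}. The $s^i$ are distinct and lie outside $U$. This contradicts the choice of $\theta$. \qed

\paragraph{Proof of Theorem~\ref{th:control}.}
Since $g_r=rg_1$, we have $\ln A(\xi)=\Lambda(\eta(\xi))$, where $\Lambda=(\Psi_r-r\Psi_1)_{r=2}^{2m+2}$ has $2m+1$ components. By (I), the set
\[
\{(\theta,t,t'):t\ne t',\ \Lambda_\theta(t)=\Lambda_\theta(t')\}
\]
is a $C^1$ manifold, possibly empty, of dimension $D+2m-(2m+1)=D-1$. So $\Lambda_\theta$ is injective for almost every $\theta$, which is the first claim. Being continuous on $\R^m$, it then has a Borel inverse on its image.

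It follows that $\ln\mu_1(\xi)-\xi\beta$, which is a function of $\eta$, is a measurable function of $A$. In a competing Poisson structure, both $A$ and $\ln\mu_1(\xi)-\xi\widetilde\beta$ are functions of $\widetilde\eta$. Hence $\xi(\beta-\widetilde\beta)$ is a function of $\widetilde\eta$, and the rank condition for that structure gives $\widetilde\beta=\beta$. \qed

\section{Normal errors}\label{app:normal}

Centering the errors and rescaling the $u_j$ do not affect rigidity or curvature. So let $u\sim\mathcal N(0,R)$ with $R$ a correlation matrix, $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $\delta=-\operatorname{Cov}(u,\varepsilon)$. Write $F=\Phi_m(\cdot\,;R)$, and let $\varphi$ be the standard normal density. As in \citet{morozov}, exponential tilting gives
\[
\Psi_r(t)=\tfrac12r^2\sigma^2+\ln F(t+r\delta)-\ln F(t).
\]
In particular, $\Psi$ is real analytic.

\subsection{Proof of Theorem~\ref{th:laws}(b)}

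Let $v\in\R^{m+1}\setminus\{0\}$, and let $\bar v=(0,v')'$ have entries indexed by $r=0,\ldots,m+1$. Subtracting row $0$ from the other rows shows that $\det[D\Psi(t),v]$ equals, up to sign,
\[
\Delta(t)=\det\Big[\mathbf 1,\ \bar v,\ \big(\partial_1\ln F(t+r\delta)\big)_r,\ \ldots,\ \big(\partial_m\ln F(t+r\delta)\big)_r\Big].
\]
By analyticity, it suffices to show that $\Delta\not\equiv0$.

Take $t=c+\tau\mathbf 1$ with $c$ fixed and $\tau\to\infty$. We have
\[
\partial_jF(t)=\varphi(t_j)\,\P\{u_i\le t_i\text{ for all }i\ne j\mid u_j=t_j\}.
\]
Since $t_i-R_{ij}t_j=(1-R_{ij})\tau+O(1)$ and $R_{ij}<1$, both this conditional probability and $F(t)$ equal $1-O(e^{-c_0\tau^2})$ for some $c_0>0$. The same holds at each $t+r\delta$. Therefore
\[
\frac{\partial_j\ln F(t+r\delta)}{\varphi(t_j)}
=e^{-r^2\delta_j^2/2}X_j^r\,\big(1+O(e^{-c_0\tau^2})\big),\qquad X_j=e^{-\delta_jt_j}.
\]
For some constant $C$, it follows that
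\begin{equation}\label{eq:asym}
\frac{\Delta(t)}{\prod_j\varphi(t_j)}=\Pi(X)+O(e^{C\tau-c_0\tau^2}),
\end{equation}
where
\[
\Pi(X)=\det\Big[\mathbf 1,\ \bar v,\ \big(e^{-r^2\delta_1^2/2}X_1^r\big)_r,\ \ldots,\ \big(e^{-r^2\delta_m^2/2}X_m^r\big)_r\Big].
\]

The coefficient of $X_1^{r_1}\cdots X_m^{r_m}$ in $\Pi$ is a positive multiple of $\det[\mathbf 1,\bar v,e_{r_1},\ldots,e_{r_m}]$. The vectors $\mathbf 1$ and $\bar v$ are linearly independent, so some unit vectors complete them to a basis. Thus $\Pi$ is a nonzero polynomial.

Because every $\delta_j\ne0$, we can choose $c$ so that $\Pi(X)\ne0$ at $\tau=0$. Along the ray, $\Pi(X)$ is then a nonzero finite linear combination of real exponentials in $\tau$. Its absolute value eventually exceeds $e^{-C'\tau}$ for some $C'$, which dominates the remainder in \eqref{eq:asym}. Hence $\Delta\not\equiv0$. \qed

\subsection{Proof of Theorem~\ref{th:laws}(c)}

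Write $F(t)$ as the integral over $y\le0$ of the $\mathcal N(0,R)$ density at $y+t$. This shows that $F$ is entire on $\C^m$, with $|F(a+ib)|\le\exp\{b'R^{-1}b/2\}$. For $t\in\R^m$, the function
\[
f_t(s)=F(t+s\delta)/F(t),\qquad s\in\C,
\]
is therefore entire of order at most two. Let $m_*$ be the maximal rank of $D\Psi$. By analyticity it is attained on a dense open set.

\paragraph{Step 1. A triangular differential system.}
For $S\subset\{1,\ldots,m\}$ and real $s$, let $G_S(s)$ be the probability that $u_j\le t_j+s\delta_j$ for all $j\notin S$, given $u_j=t_j+s\delta_j$ for all $j\in S$. Thus $G_\emptyset(s)=F(t+s\delta)$ and $G_{\{1,\ldots,m\}}=1$. For $j\notin S$, let $\ell_{S,j}(s)$ be the threshold $t_j+s\delta_j$ standardized by the conditional mean and standard deviation of $u_j$. It is affine in $s$, and
\begin{equation}\label{eq:chain}
G_S'=\sum_{j\notin S}\ell_{S,j}'\;\varphi(\ell_{S,j})\,G_{S\cup\{j\}} .
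\end{equation}
In this subsection, primes on functions denote derivatives in $s$.

List the functions $\varphi(\ell_{S,j})$ first, followed by the $G_S$ in order of decreasing $|S|$. The derivative of each entry is a polynomial of degree at most two in $s$, that entry and earlier entries. Such a list is called a Pfaffian chain, and ours has length at most $(m+1)2^m$.

By \citet{khovanskii}, a polynomial in the entries of a Pfaffian chain on $\R$ either vanishes identically or has a number of zeros bounded in terms of the length and the degrees alone. Concatenating four chains, we obtain a number $K_m$ such that any function
\begin{equation}\label{eq:cross}
f_{\bar t}\,f_p-f_t\,f_{\bar p},\qquad t,\bar t,p,\bar p\in\R^m,
\end{equation}
with more than $K_m$ real zeros vanishes identically.

\paragraph{Step 2. A translation produces a common ratio.}
Let $K\ge K_m$, and suppose that $E:=\Psi(U)+v\subset\Psi(\R^m)$ for a nonempty open $U$. We show that $v=0$. This is clear if $m_*=0$, so let $m_*\ge1$.

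Call $(t,\bar t)$ a matched pair if $t\in U$ and $\Psi(\bar t)=\Psi(t)+v$. Then $f_{\bar t}(r)=e^{v_r}f_t(r)$ for $r=0,\ldots,K$, with $v_0=0$. For two matched pairs, the function \eqref{eq:cross} has $K+1$ zeros and so vanishes identically. Hence the meromorphic function
\[
T=f_{\bar t}/f_t
\]
is the same for all matched pairs, and $T(r)=e^{v_r}$.

\paragraph{Step 3. The ratio has no poles or zeros.}
For each $s_0\in\C$, the function $t\mapsto F(t+s_0\delta)$ is analytic on $\R^m$ and not identically zero. Its zero set is therefore null. A pole of $T$ at $s_0$ would make it vanish on $U$, so $T$ has no poles.

A zero of $T$ at $s_0$ would make it vanish on $\Psi^{-1}(E)$. We check that this set has positive Lebesgue measure. The set $E$ has positive $m_*$-dimensional Hausdorff measure. By Sard's theorem for smooth maps \citep[3.4.3]{federer}, the image of $\{\rank D\Psi<m_*\}$ is null for that measure. The rest of $\R^m$ is covered by countably many charts in which $\Psi$ is a coordinate projection onto an $m_*$-dimensional submanifold. One of these submanifolds meets $E$ in positive measure, and Fubini's theorem gives the claim.

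So $T$ is entire and has no zeros. It is a ratio of entire functions of finite order and is positive on $\R$. By Hadamard's theorem, $T=e^{P}$ for a real polynomial $P$ with $P(0)=0$.

\paragraph{Step 4. The ratio is constant.}
We use Liouville's theorem that $\Phi$ is not an elementary function, which \citet{basu} applied to a different identification problem. Fix a matched pair. Let $p_1,\ldots,p_J$ be the distinct polynomials $-(\ell(s)^2-\ell(0)^2)/2$, where $\ell$ runs over the nonconstant $\ell_{S,j}$ belonging to $t$ and $\bar t$. Let
\[
\mathbb F=\C(s,e^{P},e^{p_1},\ldots,e^{p_J}),
\]
a field of elementary functions closed under differentiation.

No nontrivial combination $\sum_ac_ae^{p_a}$ with constant coefficients has a primitive in $\mathbb F$. To see this, let $\Gamma$ be the additive group generated by $P$ and the $p_a$. The functions $e^\gamma$, $\gamma\in\Gamma$, are linearly independent over $\C(s)$. Each character $\chi$ of $\Gamma$ thus defines an automorphism $e^\gamma\mapsto\chi(\gamma)e^\gamma$ of $\mathbb F$ that commutes with differentiation. Characters separate the points of $\Gamma$, so a linear combination of these automorphisms isolates one nonzero term $c_ae^{p_a}$. That term would have an elementary primitive, contrary to Liouville's theorem.

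For a word $\mathbf w$ in the letters $1,\ldots,J$, define iterated integrals by
\[
I_\emptyset=1,\qquad I_{a\mathbf w}(s)=\int_0^se^{p_a(\tau)}I_{\mathbf w}(\tau)\,d\tau .
\]
These are linearly independent over $\mathbb F$. We recall the argument of \citet{ddms}. Order words by length and then lexicographically. Suppose there is a nontrivial relation $\sum c_{\mathbf w}I_{\mathbf w}=0$. Choose one whose largest word $\mathbf w_0$ is as small as possible, and normalize $c_{\mathbf w_0}=1$. Clearly $\mathbf w_0\ne\emptyset$. Differentiation gives
\[
\sum_{\mathbf w}\Big(c_{\mathbf w}'+\sum_ae^{p_a}c_{a\mathbf w}\Big)I_{\mathbf w}=0 .
\]
Only words smaller than $\mathbf w_0$ occur here, so every coefficient vanishes. In particular, $c_{\mathbf w}$ is constant for each word as long as $\mathbf w_0$. Write $\mathbf w_0=a_0\mathbf w_1$. Then $-c_{\mathbf w_1}$ is a primitive of the nontrivial constant combination $\sum_ac_{a\mathbf w_1}e^{p_a}$, a contradiction.

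By repeated integration of \eqref{eq:chain}, both $f_t$ and $f_{\bar t}$ are linear combinations of the $I_{\mathbf w}$ with constant coefficients. Comparing coefficients in $f_{\bar t}=e^Pf_t$ shows that $e^P$ is constant. Thus $T=1$ and $v=0$. The law is rigid.

\paragraph{Step 5. Curvature.}
Suppose that $v\ne0$ and $\rank[D\Psi,v]\le m_*$ on a nonempty open set. On a smaller open set, $D\Psi$ has rank $m_*$ and $v\in\col D\Psi$. There the vector field $c=(D\Psi)^{+}v$, defined by the Moore--Penrose inverse, is smooth and satisfies $D\Psi\,c=v$. Its flow over a short time $\tau$ adds $\tau v$ to $\Psi$, which contradicts rigidity. So the law is curved of rank $m_*$. \qed

\section{Non-identification with fewer moments}\label{app:sharp}

This appendix proves Theorem~\ref{th:sharp}. We need indices and an error law whose selection corrections are
\[
a(\xi)=\big(e^{-rb(x)}\lambda_r(\eta(\xi))\big)_{r=1}^m .
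\]

\paragraph{The indices.}
Let $\Gamma(v)=(v,\ldots,v^m)'$ for $v>0$, and let $\mathcal M$ be the convex hull of this curve. For any real $b$ and any $t$, the vector $(e^{-rb}\lambda_r(t))_r$ is the mean of $\Gamma(e^{\varepsilon-b})$ given $u\le t$. A hyperplane meets the curve in finitely many points and $\varepsilon$ has no atoms, so this mean is interior to $\mathcal M$. Since $b$ and $\eta$ are bounded, all $a(\xi)$ lie in a compact subset of the interior of $\mathcal M$. By compactness, this subset is interior to the convex hull of finitely many points $\Gamma(v_1),\ldots,\Gamma(v_I)$.

Consider the exponential family
\[
k_i(t)=\frac{\exp\{t'\Gamma(v_i)\}}{\sum_l\exp\{t'\Gamma(v_l)\}},\qquad t\in\R^m .
\]
Its mean map $\Theta(t)=\sum_ik_i(t)\Gamma(v_i)$ is a diffeomorphism of $\R^m$ onto the interior of that convex hull \citep[Theorem~3.6]{brown}. Put $\widetilde\eta=\Theta^{-1}\circ a$, a bounded $C^1$ function.

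Curvature with $v=e_{m+1}$ shows that the Jacobian of $(\Psi_1,\ldots,\Psi_m)$ is nonsingular on a dense set. By A3 for $\eta$, the matrix $D_wa$ then has rank $m$ on a dense subset of $\W$ for each $x$. So $\widetilde\eta$ satisfies A3, and hence A4.

\paragraph{The error law.}
Every partial derivative of $k_i$ is $k_i$ times a bounded function. For a large constant $\kappa$, therefore,
\[
d_i(t):=\partial_1\cdots\partial_m\big[e^{\kappa\mathbf 1't}k_i(t)\big]
=e^{\kappa\mathbf 1't}k_i(t)\big(\kappa^m+O(\kappa^{m-1})\big)
\]
is positive on all of $\R^m$. Let $t_0$ exceed every value of every component of $\widetilde\eta$. Let $\chi:\R\to[0,1]$ be continuous, equal to one on $(-\infty,t_0]$ and zero beyond $t_0+1$. Define
\[
\P\{\widetilde\varepsilon=\ln v_i,\ \widetilde u\in dt\}=C\,d_i(t)\prod_j\chi(t_j)\,dt ,
\]
where $C$ is a normalizing constant. These densities are continuous and bounded by a multiple of $\prod_je^{\kappa t_j}\chi(t_j)$, so A2 holds.

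For $t\le t_0\mathbf 1$, integration gives
\[
\P\{\widetilde\varepsilon=\ln v_i,\ \widetilde u\le t\}=Ce^{\kappa\mathbf 1't}k_i(t).
\]
Thus $\widetilde\lambda_r(t)=\Theta_r(t)$ and $\widetilde\lambda_r(\widetilde\eta(\xi))=a_r(\xi)$ for $r\le m$. The Poisson structure with outcome function $g_1+b$ has moments $e^{r(g_1+b)}a_r=\mu_r$, as required. Its selection probability is bounded away from zero, so the population law of $\xi$ can also be chosen to reproduce the selected law of $\xi$.

For the last statement, take $b(x)=x(\widetilde\beta-\beta)$ for $m$ moments, and apply Theorem~\ref{th:id}(b) for $m+1$ moments. \qed

\paragraph{An exceptional law.}
In the same construction, replace $k_i(t)$ by $k(\varepsilon-t_1)$, where $k$ is a logistic density with scale less than $1/K$. Since $k'/k$ is bounded, this defines a law satisfying A2. For $t\le t_0\mathbf 1$, the law of $\varepsilon$ given $u\le t$ is the logistic law shifted by $t_1$. If the indices stay in this region, the selected Poisson count depends on $g_1$ and $\eta$ only through $g_1+\eta_1$. No feature of its distribution can then identify $g_1$.

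\section{Asymptotic distribution and covariance matrix}\label{app:est}

This appendix proves Theorem~\ref{th:est}. Expectations refer to the selected population, and $\|\cdot\|$ is the $C^1(\mathcal S)$ norm.

\paragraph{The rank.}
We use the uniform rate for kernel averages and their derivatives in \citet[Lemma~8.10]{nm}. It requires bounded conditional fourth moments, the smoothness in A5, and $\sqrt n\,h^d/\ln n\to\infty$. These conditions hold after multiplying each $(y_i)_r$ by a smooth cutoff in $\xi_i$ that equals one near $\mathcal S$. For small $h$, the cutoff does not change $\widehat N$ on $\mathcal S$. The lemma gives
\[
\|\widehat N-N\|=O_p(\zeta_n),\qquad
\zeta_n=\Big(\frac{\ln n}{nh^{d+2}}\Big)^{1/2}+h^s .
\]
By A5, we have $\zeta_n=o(n^{-1/4})$, $\sqrt n\,h^s\to0$ and $\zeta_n/h\to0$.

Hence $D_w\widehat L-D_wL=o_p(n^{-1/4})$ uniformly on $\mathcal S$. By Appendix~\ref{app:id}, the maximal rank of $D_wL$ on $\mathcal S$ is $m_*$. Singular values are Lipschitz functions of a matrix, so $\P\{\widehat m=m_*\}\to1$. We may therefore replace $\mathcal T_{\widehat m}$ by $\mathcal T=\mathcal T_{m_*}$.

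\paragraph{The linear expansion.}
By Theorem~\ref{th:id}(b), $\mathcal T(N)=\beta$, and $M(x)$ is uniformly positive definite on $\operatorname{supp}\omega_1$. The functional $\mathcal T$ is composed of smooth pointwise functions of $(N,DN)$, integrations and a matrix inversion. It thus has a bounded second Fr\'echet derivative near $N$, and
\[
\widehat\beta-\beta=D\mathcal T(N)[\widehat N-N]+O_p(\zeta_n^2).
\]

A perturbation $\dot N$ changes $L_r$ to first order by $\dot L_r=(\dot N_r-\mu_r\dot N_0)/N_r$. Since $\mathcal T$ depends on $N$ only through $DL$, the chain rule gives
\[
D\mathcal T(N)[\dot N]=\sum_{r=1}^K\sum_{l=1}^d\int a_{r,l}(\xi)\,\partial_l\dot L_r(\xi)\,d\xi .
\]
Here each $a_{r,l}$ is $\omega_1\omega_2$ times a vector of polynomials in the entries of $DL$, $M^{-1}$ and $B$. It is $C^1$ and supported in $\mathcal S$. Integration by parts yields
\[
D\mathcal T(N)[\dot N]=\sum_{r=1}^K\int\alpha_r\,(\dot N_r-\mu_r\dot N_0)\,d\xi,\qquad
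\alpha_r=-\frac{1}{N_r}\sum_l\partial_la_{r,l}.
\]
This expression vanishes at $\dot N=N$. Therefore $D\mathcal T(N)[\widehat N-N]=n^{-1}\sum_i\psi_{h,i}$, where
\[
\psi_{h,i}=D\mathcal T(N)[N^{(i)}]
=\sum_r\int\alpha_r(\xi_i+hv)\big[(y_i)_r-\mu_r(\xi_i+hv)\big]\mathcal K(v)\,dv .
\]

The kernel has order $s$, so $\E\widehat N-N=O(h^s)$ on $\mathcal S$ and $\E\psi_{h,i}=O(h^s)$. The $\alpha_r$ are continuous with compact support, so $\psi_{h,i}$ converges in mean square to
\[
\psi_i=\sum_{r=1}^K\alpha_r(\xi_i)\big[(y_i)_r-\mu_r(\xi_i)\big],
\]
which has mean zero. By Chebyshev's inequality,
\[
\sqrt n\,(\widehat\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_p(1).
\]
The central limit theorem gives the normal limit, with $\Omega=\E[\psi_i\psi_i']$.

\paragraph{The covariance matrix.}
For $\bar N$ near $N$, the derivative $D\mathcal T(\bar N)[\dot N]$ is an integral over $\mathcal S$ of a linear form in $(\dot N,D\dot N)$. Its coefficients differ from those at $N$ by $O(\|\bar N-N\|)$, uniformly on $\mathcal S$. The integrals of $|N^{(i)}|$ and $|DN^{(i)}|$ over $\mathcal S$ are at most $Ch^{-1}Y_i$, where $Y_i$ equals $1+y_i^K$ if $\xi_i$ lies in a fixed small neighbourhood of $\mathcal S$ and zero otherwise. Hence
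\[
\frac1n\sum_i|\widehat\psi_i-\psi_{h,i}|^2\le O_p(\zeta_n^2/h^2)\,\frac1n\sum_iY_i^2=o_p(1).
\]
Also $n^{-1}\sum_i|\psi_{h,i}-\psi_i|^2=o_p(1)$ by Markov's inequality. The law of large numbers for $\psi_i$ and $\psi_i\psi_i'$ now gives $\widehat\Omega\overset{p}{\to}\Omega$. \qed

\end{document}
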